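# Gradient Descent Under Selection Bias in Differential Privacy's Hybrid-Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the hybrid-model of differential privacy, $N$ local-agents are assisted by a curator who holds the records of $n$ more individuals. Kohen and Sheffet (2022) studied the case where the curator's records come from a *source* distribution at bounded $\chi^2$-divergence from the local-agents' *target* distribution. Their analysis needs each reweighing of the source to admit a hypothesis of small loss. We treat the agnostic problem, where the two distributions may call for different hypotheses.

We give a scheme, *Estimate-Test-Reweigh*, that supplies approximate target gradients to any first-order method, convex or not. Each local-agent sends one bit, and the number of local-agents does not depend on the dimension $d$. For Lipschitz convex losses and $\chi^2\ge1$ we determine the minimax rate for all $n$, $N$ and $d$. Up to constants and one logarithmic factor in $n$, excess loss $\alpha$ is attainable if and only if either $N\ge d/(\epsilon^2\alpha^2)$, or both $N\ge\ln(\chi^2+1)/(\epsilon^2\alpha^4)$ and $n\ge\chi^2\sqrt d/(\epsilon\alpha^2)$. The lower bounds hold for fully interactive protocols.

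## 1 Introduction

The local-model of differential privacy (DP) asks its users to trust no one, and it pays for this in the dimension. Minimizing a convex loss in $\mathbb R^d$ takes order $d$ local-agents (Duchi et al., 2013), whereas a trusted curator needs about $\sqrt d$ records (Bassily et al., 2014). The *hybrid-model* (Avent et al., 2017) adds to the local-agents a group of users who do trust a curator. These users volunteer, so they need not resemble the population. Beimel et al. (2020) posed this selection bias as an open problem.

Kohen and Sheffet (2022) cast it as transfer learning. The curator-agents are drawn from $\mathsf S$, the local-agents are drawn from $\mathsf T$, and $\chi^2(\mathsf T\|\mathsf S)$ is bounded. In their Subsample-Test-Reweigh scheme the curator runs boosting, and the local-agents tell her when to stop. The weights learn nothing else about $\mathsf T$. This suffices when one hypothesis fits everyone. But selection bias matters most when different people are best served by different hypotheses. This leads to our question:

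> *Can a number of local-agents that is independent of the dimension correct the curator's bias, with no assumption that the model fits the data? If so, how many agents of each kind are needed?*

**Our Contribution.** There are two baselines. The local-agents alone need $N\approx d/(\epsilon^2\alpha^2)$ to reach excess loss $\alpha$. The curator alone fails for every $n$, since $\mathsf S$ does not determine the best hypothesis for $\mathsf T$. We determine what the two can do together.

Let $w=d\mathsf T/d\mathsf S$. Let $\mathrm{Risk}(n,N)$ be the minimax excess loss for Lipschitz convex problems under the promise $\mathbb E_{\mathsf S}[w^p]\le B$ (see Section 2). The case $p=2$, $B=\chi^2+1$ is the model of Kohen and Sheffet.

**Theorem 1.1.** *Fix $p>1$. Let $B\ge2$, $n,N,d\ge1$, $0<\epsilon\le1$, $0<\delta\le\frac1{32(n^2+N)}$ and $L=\ln(n^2/\delta)$. Define*
$$r(n,N)=\min\left\{1,\ \sqrt{\frac d{\epsilon^2N}},\ \Big(\frac{\ln B}{\epsilon^2N}\Big)^{1/4}+B^{1/p}\Big(\frac{\sqrt d}{\epsilon n}\Big)^{1-1/p}\right\}.$$
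*Then $c_p\,r(n,N)\le\mathrm{Risk}(n,N)\le C_p\,r(n/L,N)$, where $c_p,C_p>0$ depend only on $p$.*

For constant $\alpha$, $\epsilon$ and $\chi^2$, a biased curator with $\tilde O(\sqrt d)$ records therefore needs only a *constant* number of local-agents. Kohen and Sheffet asked whether a bounded fourth moment of $w$ reduces $n$. It does: the answer is $n=\tilde\Theta(B^{1/3}\sqrt d/(\epsilon\alpha^{4/3}))$.

The upper bound comes from a more general result, Theorem 4.3, which answers any adaptive sequence of vector-valued queries about $\mathsf T$. The curator estimates each query on her weighted sample. The local-agents produce a second estimate, whose noise is small in every fixed direction but may be huge in norm. The curator then raises the weights of the examples that correlate with the difference. The scheme costs about as much as full-batch private gradient descent. It also applies to non-convex losses, and for convex losses it needs only $O(1/\alpha)$ rounds of interaction with the local-agents (Appendix A).

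We present the analysis in two stages. Section 3 assumes that $\mathsf S$ is known, and Section 4 replaces it by a private sample. The difficulty there is that the sample is reused. The usual generalization guarantee of DP has additive error of order $\epsilon$, which is too large unless $\epsilon\le\alpha$. We show that a *one-sided, constant-factor* guarantee is enough, because a constant-factor increase in the cap on the weights absorbs the loss. This gives the optimal $n$. Section 5 proves the lower bounds.

### 1.1 Related Work

For convex losses, Kohen and Sheffet (2022) use $n=\tilde O((\chi^2+1)\sqrt d/(\epsilon\alpha^3))$ and $N=\tilde O(\epsilon^{-2}\alpha^{-4})$. Their proofs assume that the learner finds a hypothesis of small loss under each reweighing. The last theorem of their Appendix A states an agnostic guarantee without this assumption. Proposition 5.2 shows that this guarantee cannot hold in general, for their scheme or for any other in which the local-agents only report noisy losses.

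When public and private data share one distribution, Lowy et al. (2024) show that no local-model method beats the two baselines by more than a constant in the worst case. Theorem 1.1 shows that under a shift the combination can be far stronger than either baseline.

Our update rule descends from private multiplicative weights (Hardt and Rothblum, 2010). The closest technique is that of Ghazi et al. (2024). They extend it to vector queries in the curator-model, and observe that Gaussian noise of large norm does not harm the update. In the local-model, Bassily (2019) and Błasiok et al. (2019) answer non-adaptive queries with Euclidean error of order $N^{-1/4}$. These methods enumerate the data domain and pay for the logarithm of its size. Liu et al. (2021) run multiplicative weights on a public sample instead. Our weights live on a sample that is itself private.

We take the use of dense weights for privacy from Bun et al. (2020), as Kohen and Sheffet do. Ren et al. (2018) reweigh examples by gradient alignment, without privacy. Our lower bounds use the fingerprinting and score-attack method (Dwork et al., 2015; Cai et al., 2023).

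## 2 Preliminaries

**Learning.** Let $\mathcal X$ be a domain of labeled examples. We write $Pf=\mathbb E_{x\sim P}f(x)$, and all norms are Euclidean. A *convex problem* consists of a closed convex subset $\mathcal H$ of the unit ball of $\mathbb R^d$ and a loss $\ell(h;x)$ that is convex in $h$, with subgradients $\nabla\ell$ of norm at most 1.

Put $\mathrm{err}_{\mathsf T}(h)=\mathsf T\ell(h;\cdot)$. The *excess loss* of $h$ is $\mathrm{err}_{\mathsf T}(h)-\min_{\mathcal H}\mathrm{err}_{\mathsf T}$. For each problem, take the least expected excess loss that a private protocol can guarantee over all pairs with $\mathsf Sw^p\le B$. Then $\mathrm{Risk}(n,N)$ is the supremum of this quantity over convex problems.

**The Hybrid-Model.** The curator holds $x_1,\dots,x_n\sim\mathsf S$, with empirical distribution $\hat{\mathsf S}$. Each of $N$ local-agents holds one draw from $\mathsf T$. All draws are independent. The parties post messages publicly, in any finite number of rounds, and the output is a function of the transcript $\Pi$. As in any communication protocol, the inputs of different parties remain independent given $\Pi$.

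The protocol is $(\epsilon,\delta)$-DP if $\Pr[\Pi\in E]\le e^\epsilon\Pr[\Pi'\in E]+\delta$ for every event $E$, whenever $\Pi$ and $\Pi'$ come from inputs that differ in one record. Throughout, $\epsilon\le1$ and $\delta\le1/e$.

We use the following result of Bun and Steinke (2016). Suppose $R$ adaptively chosen vectors, each of sensitivity at most $D$, are released with noise $\mathcal N(0,\nu^2I)$. With $\varrho=RD^2/(2\nu^2)$, the release is $(\varrho+2\sqrt{\varrho L},e^{-L})$-DP for every $L>0$.

**One-Bit Reports.** A *query* is a map $g$ from $\mathcal X$ to the unit ball of $\mathbb R^d$. We use a variant of the randomizer of Duchi et al. (2013). Let $\lambda=\tanh(\epsilon/2)\ge0.46\epsilon$. An agent holding $x$ is assigned a fresh public $Z\sim\mathcal N(0,I_d)$. She sends $b\in\{\pm1\}$ with mean $\lambda\|g(x)\|\operatorname{sign}\langle Z,g(x)\rangle$. Her *report* is $Y=\sqrt{\pi/2}\,bZ/\lambda$.

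**Fact 2.1.** *The report is $(\epsilon,0)$-DP. If $x\sim\mathsf T$, then $\mathbb EY=\mathsf Tg$ and $\mathbb E\|Y\|^2=O(d/\epsilon^2)$. Moreover $\mathbb Ee^{\langle u,Y-\mathsf Tg\rangle}\le e^{15\|u\|^2/\epsilon^2}$ for all $u$.*

*Proof.* Each value of $b$ has probability in $[\frac{1-\lambda}2,\frac{1+\lambda}2]$, and the ratio of these endpoints is $e^\epsilon$. The mean follows from $\mathbb E[Z\operatorname{sign}\langle Z,u\rangle]=\sqrt{2/\pi}\,u/\|u\|$, and $\mathbb E\|Y\|^2=\pi d/(2\lambda^2)$. For an independent copy $Y'$, convexity gives
$$\mathbb Ee^{\langle u,Y-\mathsf Tg\rangle}\le\mathbb E\cosh\langle u,Y-Y'\rangle\le\mathbb E\cosh\langle 2u,Y\rangle=e^{\pi\|u\|^2/\lambda^2}.$$
The equality holds because $\cosh$ is even, so $b$ drops out. ∎

**Capped Exponential Weights.** Fix $0\le\kappa<1$, with $1/0=\infty$. Let $\psi(v)=\min\{e^v,1/\kappa\}$ and $\Psi(v)=\int_{-\infty}^v\psi$. For a base distribution $P$ and a bounded *score* $s:\mathcal X\to\mathbb R$, define
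$$\Phi(s)=\min_{c\in\mathbb R}\ \{c-1+P\Psi(s-c)\}.$$
The minimizer is the unique $c$ with $P\psi(s-c)=1$. Let $\mu_s$ be the distribution with density $\psi(s-c)$ with respect to $P$. Note that $\Phi(0)=0$.

**Fact 2.2.**

1. *$\Psi(v)\ge uv-u\ln u+u$ for all $v$ and all $0\le u\le1/\kappa$.*
2. *$\Phi(s)\ge Qs-\mathrm{KL}(Q\|P)$ whenever $dQ/dP\le1/\kappa$.*
3. *$\Phi(s+f)\le\Phi(s)+\ln\mu_se^f$ for all bounded $f$.*

*Proof.* Item 1 says that the convex function $\Psi$ lies above its tangent at $\ln u$. Item 2 follows by taking $u=dQ/dP$.

For item 3, note that $\psi(v+y)\le\psi(v)e^y$ for $y\ge0$, and that the reverse holds for $y\le0$. Integrating gives $\Psi(v+y)\le\Psi(v)+\psi(v)(e^y-1)$ for all $y$. Let $c$ be optimal for $s$ and let $c'=\ln\mu_se^f$. Using $c+c'$ in the definition of $\Phi(s+f)$ gives
$$\Phi(s+f)\le\Phi(s)+c'+\mu_s(e^{f-c'}-1)=\Phi(s)+c'.\qquad∎$$

## 3 A Non-Private Curator

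An analyst asks $R\le N$ queries, each of which may depend on the earlier answers. The typical query is $g_t=\nabla\ell(h_t;\cdot)$, where $h_t$ is the current iterate of an optimizer. We state the algorithm for a general base distribution, so that it also serves in Section 4.

> **Algorithm 1: Estimate-Test-Reweigh**
>
> **Input:** a base distribution $P$, and parameters $\kappa\in[0,1)$, $\nu\ge0$, $K\ge1$.
>
> Set $\tau^2=\frac{60}{\epsilon^2N}+\frac{\nu^2}R$, $\ \Lambda=\min\{R,\sqrt K/\tau\}$, $\ \eta=\Lambda/R$ and $s_1\equiv0$.
>
> For $t=1,\dots,R$, receive $g_t$ and do the following.
>
> 1. **Estimate.** With $\mu_t=\mu_{s_t}$, publish the answer $\tilde g_t=\mu_tg_t+\xi_t$, where $\xi_t\sim\mathcal N(0,\nu^2I_d)$.
> 2. **Test.** Let $y_t$ be the average of the reports on $g_t$ of $\lfloor N/R\rfloor$ new local-agents.
> 3. **Reweigh.** Set $s_{t+1}(x)=s_t(x)+\eta\langle g_t(x),\,y_t-\tilde g_t\rangle$.

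Write $\Delta_t=\mathsf Tg_t-\mu_tg_t$, so that
$$\tilde g_t=\mathsf Tg_t-\Delta_t+\xi_t .$$
A gradient method averages away the fresh noise $\xi_t$. What we must control is the bias,
$$\mathcal E^2=\frac1R\sum_{t=1}^R\mathbb E\|\Delta_t\|^2 .$$

**Theorem 3.1.** *If $\mathrm{KL}(\mathsf T\|\mathsf S)\le K$, then Algorithm 1 with $P=\mathsf S$ and $\kappa=\nu=0$ has $\mathcal E^2=O\big(K/R+\sqrt{K/(\epsilon^2N)}\big)$.*

The theorem rests on the following lemma, which holds for all $P$, $\kappa$ and $\nu$. From here on, $s=s_{R+1}$ denotes the final score.

**Lemma 3.2.** *Let $Q$ be a fixed distribution with $\|Qg-\mathsf Tg\|\le\rho$ for every query $g$ the analyst may ask. Then*
$$\mathcal E^2\le2\rho\,\mathcal E+\Lambda\tau^2+\frac2\Lambda\,\mathbb E[Qs-\Phi(s)].$$
*Moreover $\mathbb E[s(x)^2]\le\Lambda^2(\mathcal E+\tau)^2$, both for every fixed $x$ and for each of the curator's records.*

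*Proof of Theorem 3.1.* Take $Q=\mathsf T$ and $\rho=0$. Fact 2.2(2) gives $Qs-\Phi(s)\le K$. Hence $\mathcal E^2\le\Lambda\tau^2+2K/\Lambda\le2K/R+3\sqrt K\tau$. ∎

*Proof of Lemma 3.2.* Let $\mathcal F_t$ be generated by the curator's input, the first $t-1$ iterations and $g_t$. Write $y_t-\tilde g_t=\Delta_t+\zeta_t$, where $\zeta_t=y_t-\mathsf Tg_t-\xi_t$. Given $\mathcal F_t$, the vector $\Delta_t$ is fixed and $\zeta_t$ has mean zero. Since $\lfloor N/R\rfloor\ge N/(2R)$, Fact 2.1 gives
$$\mathbb E[e^{\langle u,\zeta_t\rangle}\mid\mathcal F_t]\le e^{R\tau^2\|u\|^2/2}.\tag1$$
Apply in turn Fact 2.2(3), Jensen's inequality, (1) and Hoeffding's lemma:
$$\begin{aligned}\mathbb E[\Phi(s_{t+1})-\Phi(s_t)\mid\mathcal F_t]&\le\ln\mu_te^{\eta\langle g_t,\Delta_t\rangle}+\tfrac12\eta^2R\tau^2\\&\le\eta\langle\mu_tg_t,\Delta_t\rangle+\tfrac12\eta^2\|\Delta_t\|^2+\tfrac12\eta^2R\tau^2.\end{aligned}$$
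On the other hand,
$$\mathbb E[Qs_{t+1}-Qs_t\mid\mathcal F_t]=\eta\langle Qg_t,\Delta_t\rangle\ge\eta\langle\mathsf Tg_t,\Delta_t\rangle-\eta\rho\|\Delta_t\|.$$
Subtract, sum over $t$, and use $\eta\le1$. This yields
$$\mathbb E[Qs-\Phi(s)]\ge\tfrac12\Lambda\mathcal E^2-\Lambda\rho\,\mathcal E-\tfrac12\Lambda^2\tau^2,$$
which is the first claim.

For the second, write $s(x)=\eta\sum_t\langle g_t(x),\Delta_t\rangle+\eta\sum_t\langle g_t(x),\zeta_t\rangle$. The first term has $L_2$-norm at most $\Lambda\mathcal E$. The second is a sum of $R$ martingale differences, each of variance at most $\eta^2R\tau^2$ by (1). Its $L_2$-norm is therefore at most $\Lambda\tau$. ∎

## 4 The Private Reweighing Paradigm

We now give the curator only her sample, and protect it. The assumption we need is weaker than a bound on a divergence.

**Definition 4.1.** The source $\mathsf S$ *$(W,K,\rho)$-covers* $\mathsf T$ if some distribution $Q$ satisfies $dQ/d\mathsf S\le W$, $\mathrm{KL}(Q\|\mathsf S)\le K$, and $\|Qg-\mathsf Tg\|\le\rho$ for every query $g$ the analyst may ask. Since $\mathrm{KL}(Q\|\mathsf S)\le\ln W$, we always take $1\le K\le1+\ln W$.

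The last condition is a discrepancy between gradients. In particular, $\mathsf S$ and $\mathsf T$ may have disjoint supports.

The *private version* of Algorithm 1 uses
$$P=\hat{\mathsf S},\qquad\kappa=\frac1{40W},\qquad\nu=\frac{\sqrt{32RL}}{\kappa\epsilon n},\qquad L=\ln\frac{n^2}\delta .$$
The curator stores only the $n$ numbers $s_t(x_i)$, and evaluates each query once per record.

**Theorem 4.2.** *The private version is $(\epsilon,0)$-DP for each local-agent and $(\epsilon,e^{-L})$-DP for each curator-agent. In particular it is $(\epsilon,\delta)$-DP.*

*Proof.* Each local-agent sends one report, so Fact 2.1 applies.

For the curator, the functions $s_t$ and $g_t$ are determined by the public transcript. Fix them, and consider two samples that differ in the first record. Let $m_i$ and $m_i'$ be the masses that $\mu_t$ gives to the $i$-th record in the two cases. All these masses are at most $1/(\kappa n)$.

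For $i\ge2$ only the normalizer $c$ changes, so the differences $m_i-m_i'$ share a sign. Their absolute values therefore sum to $|m_1-m_1'|$. Hence $\mu_tg_t$ moves by at most
$$m_1+m_1'+|m_1-m_1'|\le2/(\kappa n).$$
The result of Bun and Steinke now applies with $\varrho=\epsilon^2/(16L)$, and $\varrho+2\sqrt{\varrho L}\le\epsilon$. ∎

**Theorem 4.3.** *Suppose $\mathsf S$ $(W,K,\rho)$-covers $\mathsf T$. For any $R\le N$ adaptively chosen queries, in any dimension, the private version has*
$$\mathcal E^2=O\left(\rho^2+\frac KR+\sqrt{\frac K{\epsilon^2N}}+\frac{WL}{\epsilon n}\right).$$

The proof uses the following lemma. It says that a privately chosen set cannot avoid the sample by more than a constant factor.

**Lemma 4.4.** *Let a $(1,\delta_0)$-DP algorithm, run on $x_1,\dots,x_n\sim\mathsf S$, output a set $A$ that always satisfies $\mathsf S(A)\ge\beta$. Then*
$$\Pr\big[\hat{\mathsf S}(A)\le\beta/20\big]\le30\,(\delta_0+e^{-n\beta/20})/\beta .$$

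*Proof of Theorem 4.3.* Put $\beta_0=20L/n$ and $\theta=W\beta_0$. Since $\mathcal E\le2$, we may assume $\theta\le1/2$. Let $Q$ be as in Definition 4.1. By Lemma 3.2, it suffices to bound $\mathbb E[Qs-\Phi(s)]$.

*Step 1: the sample covers the upper tails of the score.* For each $\beta_j=2^j\beta_0\le1$, $j\ge0$, let
$$q_j=\sup\{v:\mathsf S(s\ge v)\ge\beta_j\}.$$
Then $\mathsf S(s\ge q_j)\ge\beta_j\ge\mathsf S(s>q_j)$. The set $\{s\ge q_j\}$ is a function of the transcript, so Lemma 4.4 applies to it with $\delta_0=e^{-L}$. Let $G$ be the event that $\hat{\mathsf S}(s\ge q_j)>\beta_j/20$ for all $j$. Then
$$\Pr[G^c]\le\sum_j60e^{-L}/\beta_j\le6ne^{-L}/L\le\beta_0\le\theta .$$

Suppose $G$ holds and $v\le q_0$. Choose $j$ with $\beta_j\le\mathsf S(s\ge v)<2\beta_j$. Then $q_j\ge v$, so $\hat{\mathsf S}(s\ge v)\ge\beta_j/20\ge\mathsf S(s\ge v)/40$. With $\bar s=\min\{s,q_0\}$, we conclude that on $G$,
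$$\hat{\mathsf S}(s\ge v)\ge\tfrac1{40}\,\mathsf S(\bar s\ge v)\qquad\text{for all }v.\tag2$$

*Step 2: the cap absorbs the factor 40.* For any $c$ we have $\hat{\mathsf S}\Psi(s-c)=\int\psi(v-c)\,\hat{\mathsf S}(s\ge v)\,dv$. Apply (2), and then Fact 2.2(1) with $u=40\,dQ/d\mathsf S\le1/\kappa$:
$$\hat{\mathsf S}\Psi(s-c)\ge\tfrac1{40}\,\mathsf S\Psi(\bar s-c)\ge Q\bar s-c-K-\ln40+1 .$$
So on $G$ we have $\Phi(s)\ge Q\bar s-K-\ln40$.

*Step 3: the truncation and the bad event.* Let $\theta'=Q(s>q_0)$, so that $\theta'\le\theta\le1/2$. Let $m$ be the $Q$-mean of $s$ conditioned on $s\le q_0$. Since $q_0\ge m$, we have $Q\bar s\ge m$. By Cauchy–Schwarz,
$$Qs-Q\bar s\le Q(s\mathbf 1_{s>q_0})-\theta'm\le\Big(\sqrt{\theta'}+\frac{\theta'}{\sqrt{1-\theta'}}\Big)\sqrt{Qs^2}\le2\sqrt{\theta\,Qs^2}.$$
Off $G$ we use $\Phi(s)\ge\hat{\mathsf S}s$, from Fact 2.2(2). It gives $Qs-\Phi(s)\le\sqrt{Qs^2}+\sqrt{\hat{\mathsf S}s^2}$.

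By Lemma 3.2, both $\mathbb E\,Qs^2$ and $\mathbb E\,\hat{\mathsf S}s^2$ are at most $\Lambda^2(\mathcal E+\tau)^2$. Since $\Pr[G^c]\le\theta$, Cauchy–Schwarz gives
$$\mathbb E[Qs-\Phi(s)]\le K+\ln40+4\sqrt\theta\,\Lambda(\mathcal E+\tau).$$

*Step 4: conclusion.* Lemma 3.2 now yields
$$\mathcal E^2\le(2\rho+8\sqrt\theta)\,\mathcal E+8\sqrt\theta\,\tau+\Lambda\tau^2+2(K+\ln40)/\Lambda .$$
Hence $\mathcal E^2=O(\rho^2+\theta+K/R+\sqrt K\tau)$. Finally,
$$\sqrt K\tau=O\Big(\sqrt{K/(\epsilon^2N)}+W\sqrt{KL}/(\epsilon n)\Big),$$
and $K\le1+\ln W\le L$ because $\theta\le1/2$ forces $W\le n$. ∎

*Proof of Lemma 4.4.* Let $k=n\hat{\mathsf S}(A)$, and let $k_{-i}$ be the same count with the $i$-th record left out. Put $k_0=n\beta/20$ and $f(j)=\min\{1,e^{k_0-j}\}$. Then
$$\mathbb E[kf(k)]=\sum_i\mathbb E[\mathbf 1_A(x_i)f(1+k_{-i})].$$
For a fixed sample, the $i$-th summand is a $[0,1]$-valued function of $A$. Compare it with a run in which $x_i$ is replaced by a fresh draw. In that run, $x_i$ is independent of $A$ and of the other records. Privacy therefore gives
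$$\mathbb E[\mathbf 1_A(x_i)f(1+k_{-i})]\ge e^{-1}\,\mathbb E[\mathsf S(A)f(1+k_{-i})]-\delta_0\ge e^{-2}\beta\,\mathbb Ef(k)-\delta_0 ,$$
where we used $f(1+k_{-i})\ge f(1+k)\ge f(k)/e$.

On the other hand, splitting at $k=2k_0$ shows that $kf(k)\le2k_0f(k)+ne^{-k_0}$. Combining the two bounds,
$$(e^{-2}-\tfrac1{10})\,\beta\,\mathbb Ef(k)\le\delta_0+e^{-k_0}.$$
The lemma follows, since $e^{-2}-\frac1{10}>\frac1{30}$ and $\Pr[k\le k_0]\le\mathbb Ef(k)$. ∎

We now run gradient descent on the answers.

*Proof of the upper bound in Theorem 1.1.* Let
$$\alpha=\Big(\frac{\ln B}{\epsilon^2N}\Big)^{1/4}+B^{1/p}\Big(\frac{L\sqrt d}{\epsilon n}\Big)^{1-1/p}.$$
Every hypothesis has excess loss at most 2. Stochastic gradient descent on the reports of Fact 2.1 has excess loss $O(\sqrt{d/(\epsilon^2N)})$. So we may assume that $\alpha\le1/2$ and $\alpha^2<d/(\epsilon^2N)$. Since $\epsilon^2N\ge\ln B/\alpha^4$, the latter implies $d>\ln B/\alpha^2$.

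Let $W=2(B/\alpha)^{1/(p-1)}$. As $\mathsf Tw^{p-1}\le B$, Markov's inequality gives $\mathsf T(w>W/2)\le\alpha$. Let $Q$ be $\mathsf T$ conditioned on $w\le W/2$. Then $dQ/d\mathsf S\le W$, and $\|Qg-\mathsf Tg\|\le2\alpha$ for every query. By Jensen's inequality,
$$\mathrm{KL}(Q\|\mathsf S)\le\ln2+\frac{\ln Qw^{p-1}}{p-1}\le K:=1+\frac{\ln(2B)}{p-1}\le1+\ln W.$$

Take $R=\lceil\ln B/\alpha^2\rceil\le N$. The definition of $\alpha$ gives $WL\sqrt d/(\epsilon n)\le2\alpha$, and hence $WL/(\epsilon n)=O(\alpha^2)$. Theorem 4.3 and the choice of $\nu$ now give
$$\mathcal E=O(\alpha),\qquad d\nu^2/R=O(\alpha^2).\tag3$$

Start at any $h_1\in\mathcal H$. Ask $g_t=\nabla\ell(h_t;\cdot)$, and let $h_{t+1}$ be the projection of $h_t-\gamma\tilde g_t$ onto $\mathcal H$. For a minimizer $h^*$ of $\mathrm{err}_{\mathsf T}$, the standard regret bound reads
$$\sum_t\langle\tilde g_t,h_t-h^*\rangle\le\frac2\gamma+\frac\gamma2\sum_t\|\tilde g_t\|^2 .$$
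Here $\mathbb E\|\tilde g_t\|^2\le1+d\nu^2$ and $\mathbb E\langle\xi_t,h_t-h^*\rangle=0$. Also, $\mathsf Tg_t$ is a subgradient of $\mathrm{err}_{\mathsf T}$ at $h_t$. With $\gamma=2/\sqrt{R(1+d\nu^2)}$, the average iterate has expected excess loss at most
$$2\sqrt{(1+d\nu^2)/R}+2\mathcal E=O(\alpha).\qquad∎$$

## 5 On the Optimality of the Sample-Complexity Bounds

**A Hard Family.** Both lower bounds use linear losses. Let $k\le d$ and $\mathcal X=\{0\}\cup\{\pm1\}^k\subset\mathbb R^d$. Let $\mathcal H$ be the unit ball, and let $\ell(h;x)=-\langle h,x\rangle/\sqrt k$.

For $v\in[-\frac12,\frac12]^k$, let $P_v$ be the product distribution on $\{\pm1\}^k$ with mean $v$. Let $P_v^\omega$ draw from $P_v$ with probability $\omega$, and output $0$ otherwise.

**Lemma 5.1.** *Let $v$ be uniform in $[-a,a]^k$, where $0<a\le\frac12$, and let $\mathsf T=P_v^{\omega_T}$. Suppose that either $\mathsf S=P_v^{\omega_S}$, or $\mathsf S$ does not depend on $v$, in which case put $\omega_S=0$. If $\delta\le\frac1{32(n^2+N)}$ and*
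$$\epsilon^2(\omega_T^2N+\omega_S^2n^2)\le\frac k{16a^2},$$
*then every $(\epsilon,\delta)$-DP protocol has expected excess loss at least $\omega_Ta/4$.*

*Proof of the lower bound in Theorem 1.1.* We apply the lemma twice.

First, let $\mathsf S$ be uniform on $\{\pm1\}^k$ and let $\omega_T=1$. Take
$$a=\frac1{4p}\min\Big\{1,\ \sqrt{\frac d{\epsilon^2N}},\ \Big(\frac{\ln B}{\epsilon^2N}\Big)^{1/4}\Big\},\qquad k=\lceil16a^2\epsilon^2N\rceil\le d .$$
Then $ka^2\le16a^4\epsilon^2N+a^2\le2\ln B/p^2$. Therefore
$$\mathsf Sw^p=\prod_i\frac{(1+v_i)^p+(1-v_i)^p}2\le\cosh(pa)^k\le e^{kp^2a^2/2}\le B.$$
The lemma gives $\mathrm{Risk}\ge a/4$. This holds even if $\mathsf S$ is known exactly.

Second, take $k=d$, $a=\frac12$ and
$$\omega_T=\min\Big\{1,\ \sqrt{\frac d{8\epsilon^2N}},\ (B-1)^{1/p}\Big(\frac{\sqrt d}{\sqrt8\,\epsilon n}\Big)^{1-1/p}\Big\},\qquad\omega_S=\Big(\frac{\omega_T^p}{B-1}\Big)^{\frac1{p-1}}.$$
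Since $\omega_S\le\omega_T$, we have $\mathsf Sw^p\le1+\omega_T^p/\omega_S^{p-1}=B$. Each of $\epsilon^2\omega_T^2N$ and $\epsilon^2\omega_S^2n^2$ is at most $d/8$. The lemma gives $\mathrm{Risk}\ge\omega_T/8$.

The larger of the two bounds is at least $c_p\,r(n,N)$. ∎

*Proof of Lemma 5.1.* Fix $v$. The gradient in $v$ of the log-likelihood of $x$ under $P_v^\omega$ is the vector $\phi(x)$ with $\phi(x)_i=x_i/(1+v_ix_i)$. It has mean zero, vanishes at $x=0$, and has norm at most $2\sqrt k$. Under $P_v$ its coordinates are independent, with variance at most $4/3$. So under $P_v^\omega$,
$$\mathbb E|\langle u,\phi(x)\rangle|\le\omega\sqrt{4/3}\,\|u\|\qquad\text{for all }u.\tag4$$

*One party.* Consider a party with $m$ records $z_1,\dots,z_m\sim P_v^\omega$. Let $M(\Pi)=\mathbb E[\sum_j\phi(z_j)\mid\Pi]$ and $I=\mathbb E\|M\|^2$. Then $I=\sum_j\mathbb EX_j$, where $X_j=\langle M(\Pi),\phi(z_j)\rangle$ and $|X_j|\le4mk$.

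Let $\Pi'$ be the transcript when $z_j$ is replaced by a fresh draw, and put $X_j'=\langle M(\Pi'),\phi(z_j)\rangle$. Since $\Pi'$ is independent of $z_j$, we have $\mathbb EX_j'=0$. Apply privacy to the positive and negative parts of $X_j$, and then use (4):
$$\mathbb EX_j\le\sinh(\epsilon)\,\mathbb E|X_j'|+8\delta mk\le\sqrt2\,\epsilon\omega\sqrt I+8\delta mk .$$
Summing over $j$ and solving for $I$ gives $I\le2(\epsilon\omega m)^2+16\delta m^2k$.

*All parties.* Let $\bar M$ be the sum of the vectors $M$ over the parties whose distribution depends on $v$. The parties' inputs are independent, both before and after conditioning on $\Pi$. So the cross terms in $\mathbb E\|\bar M\|^2$ vanish, and
$$\mathbb E\|\bar M\|^2\le2\epsilon^2(\omega_T^2N+\omega_S^2n^2)+16\delta k(N+n^2)\le\frac k{8a^2}+\frac k2\le\frac k{4a^2}.$$

*Averaging over $v$.* Let $\hat h$ be the output. The function $f_i(v)=\mathbb E_v[\hat h_i]$ is a polynomial in $v$, with $\partial_if_i=\mathbb E_v[\hat h_i\bar M_i]$. Integration by parts on $[-a,a]$ gives $\mathbb E[v_if_i]=\mathbb E[\frac12(a^2-v_i^2)\,\partial_if_i]$. Hence
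$$\mathbb E\langle\hat h,v\rangle\le\tfrac12a^2\,\mathbb E\big[\|\hat h\|\,\|\bar M\|\big]\le a\sqrt k/4 .$$
On the other hand, $\mathbb E\|v\|\ge\mathbb E\|v\|_1/\sqrt k=a\sqrt k/2$. The excess loss equals $\omega_T(\|v\|-\langle\hat h,v\rangle)/\sqrt k$, so its mean is at least $\omega_Ta/4$. ∎

**Reporting Losses Is Not Enough.** In Subsample-Test-Reweigh, each local-agent reports the loss of a published hypothesis plus Gaussian noise of variance at least $\epsilon^{-2}$. Call such a protocol *loss-only*. In the agnostic setting these protocols need $N$ to grow linearly in $\chi^2$, whereas ours needs only $\ln\chi^2$.

**Proposition 5.2.** *For every $k\ge16$ there is a convex problem with the following property. For any $n$, every loss-only protocol with $N\le k/\epsilon^2$ has expected excess loss at least $1/4$ on some pair with $\chi^2(\mathsf T\|\mathsf S)=k-1$.*

*Proof.* Let $\mathcal H$ be the unit ball of $\mathbb R^k$ and let $\ell(h;x)=(1-\langle h,x\rangle)/2$. Let $\mathsf S$ be uniform on the standard basis, and let $\mathsf T$ be the point mass at $e_j$ for a uniformly random $j$.

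Compare with a reference run in which every report has mean $1/2$. A report on $h$ contributes at most $\epsilon^2h_j^2/8$ to the KL-divergence of the reference run from the real one. Averaged over $j$, the total is at most $\epsilon^2N/(8k)\le1/8$. By Pinsker's inequality, the average total variation distance is at most $1/4$.

In the reference run, $\max\{\hat h_j,0\}$ has average at most $1/\sqrt k\le1/4$. So in the real run $\mathbb E\hat h_j\le1/2$, and the excess loss is $(1-\hat h_j)/2$. ∎

**Open Problems.** Theorem 1.1 leaves a factor of $L$ in $n$. It also does not cover very mild bias, $B<2$, where fewer local-agents should suffice. Our argument loses a constant factor in the density, so it does not extend to that regime. Finally, we do not know whether the $O(1/\alpha)$ rounds of Proposition A.2 are necessary.

## A Other Gradient Methods

**Non-Convex Losses.** Theorem 4.3 makes no use of convexity, so it also finds stationary points of the target loss.

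**Proposition A.1.** *Let $\ell(\cdot;x)$ be differentiable on $\mathbb R^d$, with gradients of norm at most 1. Suppose $F=\mathrm{err}_{\mathsf T}$ has a 1-Lipschitz gradient, $F(h_1)-\inf F\le1$, and $\chi^2(\mathsf T\|\mathsf S)+1\le B$ with $B\ge2$. Let $\alpha\le1/2$. If $N\ge\ln B/(\epsilon^2\alpha^4)$ and $n\ge BL\sqrt d/(\epsilon\alpha^3)$, then an $(\epsilon,\delta)$-DP protocol outputs $\hat h$ with $\mathbb E\|\nabla F(\hat h)\|^2=O(\alpha^2)$.*

*Proof.* Choose $W$, $K$ and $R$ as in Section 4, with $p=2$. Then $\mathcal E=O(\alpha)$, and $\sigma:=\sqrt{d\nu^2/R}=O(\alpha^2)$. Run $h_{t+1}=h_t-\gamma\tilde g_t$ with $\gamma=\min\{1,1/(R\sigma)\}$. Smoothness and $\gamma\le1$ give
$$\mathbb E[F(h_{t+1})\mid\mathcal F_t]\le F(h_t)-\tfrac\gamma2\|\nabla F(h_t)\|^2+\tfrac\gamma2\|\Delta_t\|^2+\tfrac{\gamma^2}2d\nu^2 .$$
Summing over $t$, a uniformly random iterate satisfies
$$\mathbb E\|\nabla F(\hat h)\|^2\le\frac2{\gamma R}+\mathcal E^2+\gamma R\sigma^2\le\frac2R+3\sigma+\mathcal E^2=O(\alpha^2).\qquad∎$$

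**Fewer Rounds.** A report depends on the query but not on the weights. So if a query is repeated, all of its reports can be collected at once. We combine this with the accelerated method of Lan (2012).

**Proposition A.2.** *In the setting of (3), expected excess loss $O(\alpha)$ is attainable with the same $n$ and $N$, and with only $J=\lceil1/\alpha\rceil$ rounds of local reports.*

*Proof.* Replace $\ell$ by its Moreau envelope $\min_{h'\in\mathcal H}\{\ell(h';x)+\frac J2\|h-h'\|^2\}$. The envelope is convex and $J$-smooth. On $\mathcal H$ it is within $1/(2J)$ of $\ell$ and has gradients of norm at most 1. Let $F$ be its mean under $\mathsf T$, and let $h^*$ minimize $F$ on $\mathcal H$.

Take $R=J\lceil\ln B/\alpha\rceil$. Then $\ln B/\alpha^2\le R\le4\ln B/\alpha^2\le N$, so (3) still holds. Put $A_j=j(j+1)/2$ and choose $h_0=z_0\in\mathcal H$. In round $j$, do the following.

1. Set $u_j=(A_{j-1}h_{j-1}+jz_{j-1})/A_j$.
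2. Ask for the gradient at $u_j$ a total of $R/J$ times, and let $G_j$ be the average answer.
3. Let $z_j$ be the projection of $z_{j-1}-jG_j/(4J)$ onto $\mathcal H$, and set $h_j=(A_{j-1}h_{j-1}+jz_j)/A_j$.

Let $D_j=A_j(F(h_j)-F(h^*))$. Smoothness and convexity give the first inequality below, and the projection gives the second:
$$D_j-D_{j-1}\le j\langle\nabla F(u_j),z_j-h^*\rangle+J\|z_j-z_{j-1}\|^2,$$
$$j\langle G_j,z_j-h^*\rangle\le2J\big(\|z_{j-1}-h^*\|^2-\|z_j-h^*\|^2-\|z_j-z_{j-1}\|^2\big).$$
Put $e_j=\nabla F(u_j)-G_j$. Add the two inequalities, apply Young's inequality to $j\langle e_j,z_j-z_{j-1}\rangle$, and sum over $j$:
$$D_J\le8J+\sum_jj\langle e_j,z_{j-1}-h^*\rangle+\sum_j\frac{j^2\|e_j\|^2}{4J}.$$
The vector $e_j$ is the average of $\Delta_t-\xi_t$ over round $j$. The average of those $\xi_t$ is independent of $z_{j-1}$, has mean zero, and has second moment $Jd\nu^2/R$. Dividing by $A_J\ge J^2/2$ and using (3),
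$$\mathbb EF(h_J)-F(h^*)\le16/J+4\mathcal E+\mathcal E^2+Jd\nu^2/R=O(\alpha).\qquad∎$$
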